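# A SHORT CONVERGENCE PROOF FOR RUNGE–KUTTA TIME-STEPPING AND SEMISMOOTH NEWTON ITERATION IN AFFINE DIFFERENTIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Steffensen's convergence theorem for Runge–Kutta discretizations of affine differential variational inequalities. As in that theorem, the method is consistent, the dynamics have Lipschitz data and a bounded input matrix, and the variational inequality has a positive definite matrix and a closed convex feasible set. A single inequality, comparing the stage slopes with the exact velocity, replaces a priori bounds, compactness, and separate consistency and stability estimates. It yields uniform convergence of order one for the state, its derivative and the control. We also give a direct proof of the accompanying theorem on local superlinear convergence of the semismooth Newton method, for continuously differentiable data, box constraints, a strictly diagonally dominant matrix with positive diagonal, and small time steps.

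**Key words:** *differential variational inequality, Runge–Kutta methods, error estimate, semismooth Newton method*

**Mathematics Subject Classification:** *65K15, 65L06, 49M15, 90C33*

## 1 Introduction

An affine differential variational inequality (DVI) asks for a state $x:[0,T]\to\mathbb R^p$ and a control $u:[0,T]\to K\subseteq\mathbb R^m$ such that

$$
\begin{aligned}
&\dot x(t)=f(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x^0,\\
&(d+Dx(t)+Eu(t))^T(v-u(t))\ge0\qquad\text{for all }v\in K.
\end{aligned}\tag{1.1}
$$

Here $d\in\mathbb R^m$, $D\in\mathbb R^{m\times p}$ and $E\in\mathbb R^{m\times m}$. For a *weak solution*, the differential equation is required in integral form, $u(t)\in K$ holds almost everywhere, and the inequality is integrated over $[0,T]$ with continuous test functions $v:[0,T]\to K$.

Pang and Stewart [11] developed the theory of DVIs and proved convergence of Euler-type schemes. Steffensen [13, Theorem 2.9] treated arbitrary consistent Runge–Kutta methods for (1.1) with positive definite $E$. Her theorem gives a subsequence along which the states converge uniformly, and the controls weakly in $L^2$, to a weak solution. A second theorem [13, Theorem 3.6] gives local superlinear convergence of a semismooth Newton method for one time step, when $K$ is a box and $E$ is strictly diagonally dominant with positive diagonal.

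Section 2 proves the first theorem, with convergence of the whole sequence and uniform errors $O(h)$ for both state and control. The growth condition on the discrete controls assumed in [13] is not needed. Section 3 proves the second theorem. Its statement in [13] leaves implicit that $h$ is small, which enters through Lemma 3.5 there. Section 4 shows that this restriction cannot be dropped and that the order $O(h)$ is sharp.

### 1.1 Relation to Earlier Proofs

The proof of Theorem 2.9 in [13] first bounds the discrete controls, stages and states in three lemmas. It then extracts limits by the Arzelà–Ascoli theorem and weak compactness, and identifies them by Mazur's theorem and weak lower semicontinuity.

A shorter route starts from the well-known fact that a strongly monotone DVI reduces to an ordinary differential equation (ODE) [11]. We use this reduction too. The closest work of this kind is that of Chen and Wang [3], who obtain computable $O(h)$ error bounds for time-stepping in differential linear variational inequalities. Chen, Guo and Lee [1] use such a reduction in a stochastic setting.

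The scheme of [13] is in general not the given Runge–Kutta method applied to the reduced ODE, because every stage uses the control at the end of the step. To apply the classical theory of one-step methods [8, Sections II.3 and II.7], one has to

1. solve the implicit equations to define an increment function;
2. prove a Lipschitz bound for it and keep the iterates where that bound holds, since the reduced ODE is only locally Lipschitz;
3. estimate the local truncation error;
4. solve the error recursion.

Our simplification is to replace the first three steps by the one inequality (2.7). The unknown slope error occurs on both of its sides, on the right with a factor $h$, and is absorbed in the manner familiar from Runge–Kutta stability estimates. Its constant depends on the exact solution and not on the discrete one. It therefore applies at once to every solution of the discrete equations.

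For the Newton method, [13] follows the semismooth theory of Qi and Sun [12]. Related methods for implicit time steps are studied in [2, 5]. We use instead the local exactness of the linearization of a piecewise affine map, an idea found in Kojima and Shindo [9] and Fischer and Kanzow [7]. We combine it with the largest-component argument for diagonally dominant matrices, as in Varah [14]; see [4] for related bounds in complementarity problems. One estimate then gives both invertibility and convergence.

## 2 Runge–Kutta Time-Stepping Scheme

In this section, norms are Euclidean norms and the induced matrix norms. Write

$$\Phi(t,x,u)=f(t,x)+B(t,x)u.$$

Fix real Runge–Kutta coefficients $a_{ij}$ and $\omega_i$, $1\le i,j\le s$, and put

$$c_i=\sum_j a_{ij},\qquad \kappa=\max\Big\{\sum_j|\omega_j|,\ \max_i\sum_j|a_{ij}|\Big\}.$$

Let $h=T/N$, $t_n=nh$ and $x_0=x^0$. With $\tau_i=t_n+c_ih$, step $n$ of the scheme is

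$$
X_i=x_n+h\sum_j a_{ij}k_j,\qquad k_i=\Phi(\tau_i,X_i,u_{n+1}),\qquad x_{n+1}=x_n+h\sum_j\omega_jk_j,\tag{2.1}
$$

$$
u_{n+1}\in K,\qquad (d+Dx_{n+1}+Eu_{n+1})^T(v-u_{n+1})\ge0\quad\text{for all }v\in K.\tag{2.2}
$$

The dependence of $\tau_i$, $X_i$ and $k_i$ on $n$ is suppressed. Let $x^h$ be the piecewise linear interpolant of the $x_n$. Let $u^h=u_{n+1}$ on $(t_n,t_{n+1}]$, with $u^h(0)=u_1$.

The data are defined on $J\times\mathbb R^p$, where $J$ is a fixed interval containing $[0,T]$ and all stage times. The following assumption is in force throughout.

**Assumption 2.1.**

1. $f$ and $B$ are Lipschitz continuous in $(t,x)$, with constants $L_f$ and $L_B$.
2. $\|B(t,x)\|\le C_B$ for all $(t,x)$.
3. $\sum_i\omega_i=1$.

From $B(\tau,y)v-B(t,x)u=(B(\tau,y)-B(t,x))u+B(\tau,y)(v-u)$ we obtain

$$
\|\Phi(\tau,y,v)-\Phi(t,x,u)\|\le(L_f+L_B\|u\|)\big(|\tau-t|+\|y-x\|\big)+C_B\|v-u\|.\tag{2.3}
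$$

The coefficients on the right involve only one of the two controls. In the convergence proof this will be the exact control.

We first recall the reduction to an ODE, using the contraction argument of Lions and Stampacchia [10].

**Lemma 2.2.** *Let $K$ be nonempty, closed and convex, and let $E$ be positive definite, not necessarily symmetric. For each state $x$, the variational inequality in (1.1) has a unique solution $S(x)$, and $S$ has a global Lipschitz constant $L_S$. Moreover, (1.1) has a solution $(\bar x,\bar u)$ with $\bar x\in C^1([0,T])$ and $\bar u=S(\bar x)$.*

*Proof.* Since $\|(I-\theta E)v\|^2=\|v\|^2-2\theta v^TEv+\theta^2\|Ev\|^2$, we can fix $\theta>0$ with $q:=\|I-\theta E\|<1$. The variational inequality is equivalent to

$$u=\Pi_K\big(u-\theta(d+Dx+Eu)\big),$$

where $\Pi_K$ is the Euclidean projection. As $\Pi_K$ is nonexpansive, the right side is a contraction in $u$. Its unique fixed point satisfies

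$$\|S(x)-S(y)\|\le q\|S(x)-S(y)\|+\theta\|D\|\,\|x-y\|,$$

so $S$ is Lipschitz. By (2.3), $\Phi(t,x,S(x))$ is locally Lipschitz and grows at most linearly in $x$. The Picard–Lindelöf theorem therefore gives a $C^1$ solution of $\dot x=\Phi(t,x,S(x))$, $x(0)=x^0$, on all of $[0,T]$. □

With $\|\cdot\|_\infty$ denoting the norm of $L^\infty(0,T)$, define

$$
M=\|\dot{\bar x}\|_\infty,\qquad L=L_f+L_B\|\bar u\|_\infty+C_BL_S,\qquad b=(\kappa+1)(M+1).
$$

**Theorem 2.3.** *Let Assumption 2.1 hold, let $K$ be nonempty, closed and convex, and let $E$ be positive definite. If $2\kappa Lh\le1$, then every solution of (2.1)–(2.2) satisfies*

$$
\|x^h-\bar x\|_\infty\le Ch,\qquad \|u^h-\bar u\|_\infty\le L_SCh,\qquad \|\dot x^h-\dot{\bar x}\|_\infty\le\kappa LCh,\tag{2.4}
$$

*where $C=2b\exp(2\kappa LT)$.*

*Proof.* For step $n$, put

$$
e_n=\|x_n-\bar x(t_n)\|,\qquad \delta_n=\max_i\max_{t\in[t_n,t_{n+1}]}\|k_i-\dot{\bar x}(t)\|,\qquad r_n=e_n+bh+\kappa h\delta_n.
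$$

Let $t\in[t_n,t_{n+1}]$, and let $Y$ be any of the points $X_1,\dots,X_s,x_{n+1},x^h(t)$. Every slope has norm at most $M+\delta_n$, so $\|Y-x_n\|\le\kappa h(M+\delta_n)$. Also $\|x_n-\bar x(t)\|\le e_n+Mh$ and $|\tau_i-t|\le(\kappa+1)h$. Adding these three bounds gives

$$|\tau_i-t|+\|Y-\bar x(t)\|\le r_n.\tag{2.5}$$

Since $u_{n+1}=S(x_{n+1})$, the choice $Y=x_{n+1}$ yields

$$\|u_{n+1}-\bar u(t)\|\le L_Sr_n.\tag{2.6}$$

Now apply (2.3) to $k_i=\Phi(\tau_i,X_i,u_{n+1})$ and $\dot{\bar x}(t)=\Phi(t,\bar x(t),\bar u(t))$. By (2.5) and (2.6),

$$\delta_n\le Lr_n.\tag{2.7}$$

Thus $\kappa h\delta_n\le r_n/2$, and the definition of $r_n$ gives $r_n\le2(e_n+bh)$.

Because the weights sum to one, on $(t_n,t_{n+1})$ we have

$$\|\dot x^h(t)-\dot{\bar x}(t)\|=\Big\|\sum_i\omega_i\big(k_i-\dot{\bar x}(t)\big)\Big\|\le\kappa Lr_n.\tag{2.8}$$

Integrating over the step, we find

$$e_{n+1}+bh\le(1+2\kappa Lh)(e_n+bh).$$

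Since $e_0=0$, it follows that $e_n+bh\le bh\exp(2\kappa LT)$, and so $r_n\le Ch$. Inserting this in (2.5), (2.6) and (2.8) proves (2.4). □

**Remark 2.4.** Theorem 2.3 contains every assertion of [13, Theorem 2.9]. Along any sequence $h\to0$, both $x^h$ and $u^h$ converge uniformly, hence also weakly in $L^2$. The limit satisfies (1.1) at every time, so it is a weak solution. The $x^h$ have a common Lipschitz constant by (2.4), and every such constant passes to $\bar x$.

The explicit constant $L_x$ of [13] is recovered as well. Suppose, as there, that $\|f(t,x)\|\le c_f(1+\|x\|)$ and $\|u_{n+1}\|\le c_u(1+\|x_n\|)$. In the limit, $\|\bar u\|\le c_u(1+\|\bar x\|)$. Hence $\|\dot{\bar x}\|\le\eta_x(1+\|\bar x\|)$ for every $\eta_x\ge c_f+C_Bc_u$, including the value used in [13]. Gronwall's inequality gives

$$M\le\eta_x\exp(\eta_xT)(1+\|x^0\|)=L_x.$$

**Remark 2.5.** Under the hypotheses of Theorem 2.3, the same estimate shows that each step has a solution. Given arbitrary slopes $k=(k_1,\dots,k_s)$, define $X_i$ and $x_{n+1}$ by the sums in (2.1), and put $k_i'=\Phi(\tau_i,X_i,S(x_{n+1}))$. The derivation of (2.7) gives

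$$\delta_n(k')\le L(e_n+bh)+\tfrac12\delta_n(k).$$

Thus the continuous map $k\mapsto k'$ preserves every sufficiently large sublevel set of $\delta_n$. Such a set is nonempty, compact and convex, so Brouwer's theorem provides a fixed point.

## 3 Semismooth Newton Method

As in [13, Section 3], let $K=\prod_{j=1}^m[\alpha_j,\beta_j]$ be a bounded box. Let $f$ and $B$ be continuously differentiable in $x$. In place of positive definiteness, assume

$$\gamma:=\min_j\Big(E_{jj}-\sum_{l\ne j}|E_{jl}|\Big)>0.\tag{3.1}$$

In this section we use maximum norms and the induced matrix norms, and $L_f$, $L_B$ and $C_B$ refer to these norms.

Fix a time step and the state $x_n$. Treat $x_{n+1}$ as an additional stage $X_{s+1}$, with $a_{s+1,j}=\omega_j$. For $y=(X_1,\dots,X_{s+1})$ and $z=(y,u)$, put

$$
\Psi_i(z)=\sum_{j=1}^sa_{ij}\Phi(\tau_j,X_j,u)\quad(1\le i\le s+1),\qquad w(z)=u-(d+DX_{s+1}+Eu).
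$$

In terms of the natural map [6], the step (2.1)–(2.2) is the equation

$$
F(z):=\begin{pmatrix}y-(x_n,\dots,x_n)-h\Psi(z)\\ u-\Pi_K(w(z))\end{pmatrix}=0.
$$

The generalized Jacobian $\partial F(z)$ is the convex hull of all limits of Jacobians of $F$ at points of differentiability tending to $z$.

**Algorithm 1.** Choose $z^0$. For $\nu=0,1,\dots$, stop if $F(z^\nu)=0$. Otherwise choose any $V_\nu\in\partial F(z^\nu)$ and set $z^{\nu+1}=z^\nu-V_\nu^{-1}F(z^\nu)$.

Every $V\in\partial F(z)$ acts on $\zeta=(\eta,v)$ by

$$
V\zeta=\begin{pmatrix}\eta-h\Psi'(z)\zeta\\ (I-\Lambda)v+\Lambda(D\eta_{s+1}+Ev)\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\lambda_j),\tag{3.2}
$$

where $\lambda_j=1$ if $w_j(z)\in(\alpha_j,\beta_j)$, $\lambda_j=0$ if $w_j(z)\notin[\alpha_j,\beta_j]$, and $\lambda_j\in[0,1]$ otherwise.

To verify this, first let $F$ be differentiable at $z$. If $w_j(z)$ is not an endpoint, the chain rule applies. If it is an endpoint, the $j$th component of $\Pi_K\circ w$ has an extremum at $z$, so $\lambda_j=0$ gives its derivative. The description (3.2) is preserved under limits and convex combinations.

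Put $\sigma=\max\{1,\|D\|/\gamma\}$ and $R=1+\max_{v\in K}\|v\|$. Our step size condition is

$$2\sigma\kappa(L_f+L_BR+C_B)\,h\le1.\tag{3.3}$$

**Lemma 3.1.** *Assume (3.1) and (3.3). Let $z=(y,u)$ with $\|u\|\le R$, and let $V\in\partial F(z)$. If $V\zeta=(\rho,0)$, then $\|\zeta\|\le2\sigma\|\rho\|$. In particular, $V$ is invertible.*

*Proof.* Write $\zeta=(\eta,v)$. After changing the signs of $\zeta$ and $\rho$ if necessary, choose $j$ with $v_j=\|v\|$. Row $j$ of the second block of (3.2) gives

$$0\ge(1-\lambda_j)\|v\|+\lambda_j\big(\gamma\|v\|-\|D\|\,\|\eta\|\big).$$

One of the two numbers in this convex combination is nonpositive. In either case $\gamma\|v\|\le\|D\|\,\|\eta\|$, so $\|\zeta\|\le\sigma\|\eta\|$. By (2.3), $\|\Psi'(z)\|\le\kappa(L_f+L_BR+C_B)$. The first block and (3.3) now give

$$\|\zeta\|\le\sigma\|\rho+h\Psi'(z)\zeta\|\le\sigma\|\rho\|+\tfrac12\|\zeta\|.$$

This proves the bound. Taking $\rho=0$ shows that the square matrix $V$ is injective. □

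**Theorem 3.2.** *Let Assumption 2.1 hold, let $f$ and $B$ be continuously differentiable in $x$, and let $K$ be a bounded box. Assume (3.1) and (3.3), and let $F(z^*)=0$. For every $z^0$ sufficiently close to $z^*$, Algorithm 1 is well defined and either stops at $z^*$ or converges to $z^*$ with*

$$\|z^{\nu+1}-z^*\|=o(\|z^\nu-z^*\|).$$

*Proof.* Choose a ball $U$ about $z^*$, of radius at most one, with the following property. For all $z\in U$ and all $j$, the closed interval between $w_j(z^*)$ and $w_j(z)$ contains no point of $\{\alpha_j,\beta_j\}\setminus\{w_j(z^*)\}$.

Let $z\in U$ and $V\in\partial F(z)$, with $\Lambda$ as in (3.2). For each $j$, either $w_j(z)=w_j(z^*)$, or the projection onto $[\alpha_j,\beta_j]$ is affine with slope $\lambda_j$ between these two numbers. Hence

$$\Pi_K(w(z))-\Pi_K(w(z^*))=\Lambda\big(w(z)-w(z^*)\big).\tag{3.4}$$

Since $u^*\in K$, we have $\|u\|\le R$, so $z^+=z-V^{-1}F(z)$ is defined by Lemma 3.1. By (3.2) and (3.4),

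$$V(z^+-z^*)=V(z-z^*)-F(z)+F(z^*)=(\rho,0),$$

where $\rho=h\big[\Psi(z)-\Psi(z^*)-\Psi'(z)(z-z^*)\big]$. As $\Psi$ is $C^1$, Lemma 3.1 gives

$$\|z^+-z^*\|\le2\sigma\|\rho\|=o(\|z-z^*\|),\tag{3.5}$$

uniformly in $V$. Shrink $U$ so that $\|z^+-z^*\|\le\frac12\|z-z^*\|$ throughout $U$. Iterates starting in $U$ then stay there. If $F(z)=0$, then $z^+=z$, which forces $z=z^*$. An infinite sequence of iterates converges to $z^*$, superlinearly by (3.5). □

**Remark 3.3.** If the $x$-derivatives of $f$ and $B$ are locally Lipschitz in $x$, then $\rho=O(\|z-z^*\|^2)$ and the convergence is quadratic. If $f$ is affine in $x$ and $B$ is independent of $x$, then $\rho=0$, and one step from any point of $U$ reaches $z^*$. For an unbounded box the proof is unchanged, provided (3.3) holds with $R=1+\|u^*\|$.

## 4 Examples

In both examples $p=m=1$.

### 4.1 Example 1

The order in Theorem 2.3 cannot be improved, whatever the classical order of the Runge–Kutta method. Take $K=\mathbb R$, $f=0$, $B=1$, $d=0$, $D=-1$, $E=1$ and $x^0=1$. Then $S(x)=x$ and $\bar x(t)=\exp(t)$. Every consistent method gives $x_{n+1}=x_n+hx_{n+1}$. For $h<1$, the inequality $-\log(1-h)\ge h+h^2/2$ yields

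$$x_N-\bar x(T)=(1-h)^{-T/h}-\exp(T)\ge\tfrac12T\exp(T)\,h.$$

### 4.2 Example 2

Theorem 3.2 fails without a restriction on $h$. Take the implicit Euler method, $s=a_{11}=\omega_1=1$, with $h=1$ and $x_n=0$. Let $f(t,x)=x$, $B=0$, $d=D=0$, $E=1$ and $K=[-1,1]$. Then

$$F(X_1,X_2,u)=(0,\ X_2-X_1,\ u).$$

Every point $(\xi,\xi,0)$ is a zero. Algorithm 1 therefore stops at points arbitrarily close to, but different from, $z^*=0$.

## Summary and Outlook

Both proofs bound the control error by the state error and then absorb a term carrying a factor $h$. For the time-stepping scheme, comparing the slopes directly with the exact velocity removes the need for any prior information on the discrete solution. The argument relies on the Lipschitz continuity of $S$. It does not cover merely semidefinite $E$ or boundary value problems, which also lie outside the two theorems of [13]. Example 1 shows that higher order would require a different discretization of the control.
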